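# Family-wise error rate of graphical lasso tuned via Distributionally Robust Optimization: a counterexample and short proofs of corrected statements

Claude

*Autonomous unpublished manuscript*

**Summary.** Tran, Cisneros-Velarde, Oh and Petersen (2022) state that graphical lasso, tuned by robust selection at level $\alpha$, has asymptotic family-wise error rate at most $\alpha$. This statement is false, so it has no proof at full strength. For a three-variable Gaussian model and $\alpha=0.05$, the limiting error rate exceeds $1-10^{-7}$. We show that the bound holds for all precision matrices with a given graph exactly when that graph is a disjoint union of cliques. In that case a proof of a few lines gives it at every sample size. An equally short argument gives the bound for every precision matrix once an explicit pruning step is added.

## 1 Introduction

The graph $G$ of a Gaussian vector with covariance $\Sigma$ joins $i\ne j$ when the precision matrix $\Omega=\Sigma^{-1}$ has $\Omega_{ij}\neq0$. Graphical lasso (Yuan & Lin, 2007; Friedman et al., 2008) estimates $G$ by $\ell_1$-penalized likelihood. Cisneros-Velarde et al. (2020) recast it as a distributionally robust optimization (DRO) problem and derived a rule, *robust selection* (RobSel), that converts a level $\alpha$ into a penalty. Theorem 1 of Tran et al. (2022) asserts that the resulting family-wise error rate (FWER), the probability of selecting some false edge, is asymptotically at most $\alpha$. It places no condition on $\Omega$.

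Earlier work gives reason for doubt. Meinshausen (2008) showed that graphical lasso can be inconsistent for graph selection. Ravikumar et al. (2011) proved consistency under an irrepresentability condition, which can fail on star graphs. Heinävaara et al. (2016) documented failures when some variables are noisy linear functions of others, and our counterexample is a small member of their family. The unconditional guarantees of Meinshausen and Bühlmann (2006, Theorem 3) and Banerjee et al. (2008, Theorem 2) cover only false edges between different connected components.

This paper disproves the assertion (Theorem 1), gives two finite-sample replacements (Theorem 2), and identifies the graphs on which the assertion survives (Theorem 3 and Corollary 4). Section 3 shows that assuming irrepresentability does not restore it. No result of Tran et al. or Cisneros-Velarde et al. is used in the proofs.

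## 2 DRO tuning and family-wise error rate of graphical lasso

Fix $d$ and $\alpha\in(0,1)$. Let $X_1,\dots,X_n$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$, let $A_n=n^{-1}\sum_k X_kX_k^\top$, and write $\|M\|_\infty=\max_{i,j}|M_{ij}|$. The estimator $\hat\Omega$ minimizes

$$
\operatorname{tr}(KA_n)-\log\det K+\delta\sum_{i\ne j}|K_{ij}|+\kappa\delta\sum_iK_{ii}\tag{1}
$$

over positive definite $K$. Tran et al. state their theorem with $\kappa=1$, while their proof uses the limit law for $\kappa=0$. Everything below holds for both values. The RobSel penalty, which is the radius of the DRO ambiguity set, is

$$
\delta=\inf\{t>0:\ \mathbb P(\|A_n-\Sigma\|_\infty\le t)\ge1-\alpha\}.\tag{2}
$$

Put $\Xi=\{(i,j):\Omega_{ij}=0\}$ and $\mathrm{FWER}_n=\mathbb P(\hat\Omega_{ij}\ne0\text{ for some }(i,j)\in\Xi)$. The assertion under study is that, for every $\Omega$,

$$
\lim_{n\to\infty}\mathrm{FWER}_n\le\alpha.\tag{3}
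$$

We use two standard facts. First, (1) has a unique minimizer when $\delta>0$ and $A_n$ has positive diagonal (Ravikumar et al., 2011, Lemma 3, applied to $A_n+\kappa\delta I$). These conditions hold almost surely. By convexity, a positive definite $K$ is the minimizer if and only if

$$
K^{-1}=A_n+\delta Z,\quad\text{with } Z_{ii}=\kappa,\ \ |Z_{ij}|\le1,\ \ Z_{ij}=\operatorname{sign}K_{ij}\text{ when }i\neq j,\ K_{ij}\ne0.\tag{4}
$$

In particular, $W=\hat\Omega^{-1}$ satisfies $\|W-A_n\|_\infty\le\delta$.

Second, the central limit theorem gives $\sqrt n(A_n-\Sigma)\Rightarrow H$, a centered Gaussian symmetric matrix with

$$
\operatorname{Var}(u^\top Hv)=(u^\top\Sigma u)(v^\top\Sigma v)+(u^\top\Sigma v)^2.\tag{5}
$$

The matrix $H$ has a positive density on the symmetric matrices, because $\operatorname{Var}\operatorname{tr}(UH)=2\operatorname{tr}(U\Sigma U\Sigma)>0$ for symmetric $U\ne0$. Thus the distribution function of $\|H\|_\infty$ is continuous and strictly increasing on $[0,\infty)$. It follows that $\sqrt n\,\delta\to r$, where $\mathbb P(\|H\|_\infty>r)=\alpha$. Since $H_{ii}\sim\mathcal N(0,2\Sigma_{ii}^2)$,

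$$
r\ge\sqrt2\,z\,\Sigma_{ii}\quad\text{for every } i,\qquad z=\Phi^{-1}(1-\alpha/2)>0,\tag{6}
$$

where $\Phi$ is the standard normal distribution function.

### 2.1 Failure of family-wise error rate control with RobSel

Let $x_2$ be standard normal, and obtain $x_1$ and $x_3$ by adding independent $\mathcal N(0,\varepsilon)$ errors to it, with $\varepsilon>0$. Then

$$
\Sigma=\begin{pmatrix}1+\varepsilon&1&1\\1&1&1\\1&1&1+\varepsilon\end{pmatrix},\qquad
\Omega=\frac1\varepsilon\begin{pmatrix}1&-1&0\\-1&2+\varepsilon&-1\\0&-1&1\end{pmatrix}.\tag{7}
$$

The only possible false edge is $\{1,3\}$.

**Theorem 1 (Counterexample).** *In model (7),*

$$
\liminf_{n\to\infty}\mathrm{FWER}_n\ \ge\ \Phi\!\left(\frac{(1+\kappa)r}{\varepsilon}\right)\ \ge\ \Phi\!\left(\frac{\sqrt2\,z\,(1+\varepsilon)}{\varepsilon}\right).
$$

*Hence, for every $\alpha\in(0,1)$, assertion (3) fails when $\varepsilon$ is small enough. For $\alpha=0.05$ and $\varepsilon=1$, the lower bound exceeds $\Phi(5.5)>1-10^{-7}$.*

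*Proof.* Let $\ell(M)=M_{13}-M_{12}-M_{23}+M_{22}$. Then $\ell(A_n)$ is the sample mean of $(x_1-x_2)(x_3-x_2)$, so $\sqrt n\,\ell(A_n)\Rightarrow\mathcal N(0,\varepsilon^2)$. By (4), $W-\Sigma=O_P(n^{-1/2})$. In particular, all entries of $W$ are positive with probability tending to one.

Suppose that they are positive and that $\hat\Omega_{13}=0$. The $(1,2)$ entry of $\hat\Omega W=I$ reads $\hat\Omega_{11}W_{12}+\hat\Omega_{12}W_{22}=0$, so $\hat\Omega_{12}<0$. The $(3,2)$ entry likewise gives $\hat\Omega_{23}<0$. Thus $Z_{12}=Z_{23}=-1$ in (4), and

$$
\ell(W)=\ell(A_n)+\delta(Z_{13}+2+\kappa)\ge\ell(A_n)+(1+\kappa)\delta.
$$

By the cofactor formula, $\hat\Omega_{13}=0$ also gives $W_{13}W_{22}=W_{12}W_{23}$. Therefore $\ell(W)$ equals

$$
Q_n:=\frac{(W_{12}-W_{22})(W_{23}-W_{22})}{W_{22}}.
$$

Since $\Sigma_{12}=\Sigma_{22}=\Sigma_{23}=1$, we have $Q_n=O_P(n^{-1})$. Slutsky's lemma now yields

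$$
\mathbb P(\hat\Omega_{13}=0)\le\mathbb P\big(\ell(A_n)+(1+\kappa)\delta\le Q_n\big)+o(1)\longrightarrow\Phi\big(-(1+\kappa)r/\varepsilon\big).
$$

This is the first inequality. The second follows from (6) with $i=1$. ∎

The argument of Tran et al. breaks in its last display. It bounds the limiting FWER by $\mathbb P(U^*\ne0)$, where $U^*$ is the weak limit of $\sqrt n(\hat\Omega-\Omega)$, and then bounds that probability by $\alpha$. However, their optimality equation is $H+2\Sigma U^*\Sigma+rZ=0$ with $Z_{11}=0$. So $U^*=0$ forces $H_{11}=0$, and in fact $\mathbb P(U^*\ne0)=1$.

### 2.2 Finite-sample error control with RobSel

Two guarantees do follow from (2), and neither needs a limit theorem. Put $c_i=\sum_k|\hat\Omega_{ik}|$ and $C=\sum_ic_i$.

**Theorem 2 (Corrected FWER bounds).** *For every $\Omega$ and every $n$, the following hold simultaneously with probability at least $1-\alpha$:*

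*(a) $\hat\Omega_{ij}=0$ whenever $i$ and $j$ lie in different connected components of $G$;*

*(b) $(1-2\delta C)\,|\hat\Omega_{ij}|\le2\delta c_ic_j$ for all $(i,j)\in\Xi$.*

*Proof.* We work on the event $\|A_n-\Sigma\|_\infty\le\delta$, which has probability at least $1-\alpha$ by (2).

(a) Obtain $K$ from $\hat\Omega$ by setting all entries between different components to zero. For each such pair $\Sigma_{ij}=0$, so $|(A_n)_{ij}|\le\delta$, and the term $(A_n)_{ij}\hat\Omega_{ij}+\delta|\hat\Omega_{ij}|$ removed from (1) is nonnegative. The matrix $K$ is positive definite. Also $\det K\ge\det\hat\Omega$, by Fischer's inequality: the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. So $K$ also minimizes (1), and $K=\hat\Omega$ by uniqueness.

(b) Let $m_j=\sum_k|\Omega_{kj}|$. Since $\hat\Omega-\Omega=\hat\Omega(\Sigma-W)\Omega$ and $\|\Sigma-W\|_\infty\le2\delta$,

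$$
|\hat\Omega_{ij}-\Omega_{ij}|\le2\delta c_im_j\quad\text{for all }i,j.
$$

Summing over $i$ gives $(1-2\delta C)m_j\le c_j$. If $2\delta C<1$, multiply the display by $1-2\delta C$ and take $(i,j)\in\Xi$. If $2\delta C\ge1$, (b) is trivial. ∎

If $G$ is a disjoint union of cliques, every false edge joins two components. Part (a) then gives $\mathrm{FWER}_n\le\alpha$ for every $n$. This includes the case of diagonal $\Omega$. The deterministic fact behind (a) is one direction of the screening rule of Witten et al. (2011) and Mazumder and Hastie (2012), and (a) is the RobSel counterpart of Theorem 2 of Banerjee et al. (2008).

Part (b) gives the conclusion of Tran et al. for every $\Omega$, at the price of modifying the selected graph. Keep the edge $\{i,j\}$ exactly when

$$
(1-2\delta C)\,|\hat\Omega_{ij}|>2\delta c_ic_j.\tag{8}
$$

The pruned graph has FWER at most $\alpha$ for every $n$. It contains every true edge with probability tending to one, because $\delta\to0$ and $\hat\Omega\to\Omega$ in probability. The rule is conservative, and it keeps no edges unless $2\delta C<1$. The approach of proving an entrywise bound and then thresholding follows Cai et al. (2011). Laszkiewicz et al. (2020) study thresholds for graphical lasso.

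### 2.3 The limiting family-wise error rate

To see which graphs admit (3) without pruning, we compute the limit. Let $S$ be the complement of $\Xi$, which includes the diagonal. For a symmetric matrix $M$, let $M_S$ and $M_\Xi$ retain the indicated entries and set the others to zero. Let $\mathbb S_S$ and $\mathbb S_\Xi$ be the corresponding spaces of symmetric matrices.

The linear map $D(U)=(\Sigma U\Sigma)_S$ is invertible on $\mathbb S_S$, because $\operatorname{tr}(U\,D(U))=\operatorname{tr}(U\Sigma U\Sigma)>0$ for nonzero $U\in\mathbb S_S$. We can therefore define a linear map $T:\mathbb S_S\to\mathbb S_\Xi$ by

$$
T\big((\Sigma U\Sigma)_S\big)=(\Sigma U\Sigma)_\Xi,\qquad U\in\mathbb S_S.\tag{9}
$$

Let $s\in\mathbb S_S$ have entries $s_{ii}=\kappa$ and $s_{ij}=\operatorname{sign}\Omega_{ij}$ for $i\ne j$. Set

$$
b=T(s),\qquad N=H_\Xi-T(H_S).
$$

The next formula is an instance of the pattern recovery theory of Hejný et al. (2024, Theorem 3.5; 2025; 2026). We prove it directly, combining the witness construction of Ravikumar et al. (2011) with the delta method.

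**Theorem 3 (Limiting FWER of graphical lasso).** *For every $\Omega$,*

$$
\lim_{n\to\infty}\mathrm{FWER}_n=\mathbb P(\|N-rb\|_\infty>r).
$$

*Proof.* If $\Xi$ is empty, both sides are zero. Otherwise, consider the smooth map $K\mapsto(K^{-1})_S$ on the positive definite matrices in $\mathbb S_S$. Its derivative at $\Omega$ is $-D$, so it has a smooth local inverse $g$ with $g(\Sigma_S)=\Omega$. With probability tending to one, $K=g((A_n)_S+\delta s)$ is defined, is positive definite, and has the same signs as $\Omega$.

On that event, the identity $(K^{-1})_S=(A_n)_S+\delta s$ is the first-order condition for minimizing the strictly convex function (1) over $\mathbb S_S$. Hence $\hat\Omega$ has no false edge if and only if $\hat\Omega=K$. By (4), this happens if and only if $\|(A_n-K^{-1})_\Xi\|_\infty\le\delta$.

The map $M\mapsto(g(M)^{-1})_\Xi$ sends $\Sigma_S$ to $\Sigma_\Xi$ and has derivative $T$ there. The delta method gives

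$$
\sqrt n\,(A_n-K^{-1})_\Xi\Rightarrow H_\Xi-T(H_S+rs)=N-rb.
$$

Finally, $N$ is the image of $H$ under a linear map onto $\mathbb S_\Xi$, so it has a density and $\mathbb P(\|N-rb\|_\infty=r)=0$. Since $\sqrt n\,\delta\to r$, the result follows. ∎

The formula explains the failure of (3). RobSel calibrates $r$ to the sampling noise, but shrinking the nonzero entries shifts the test for each absent edge by $rb_{ij}$. This shift grows in proportion to the threshold $r$.

**Corollary 4 (Graphs with FWER control).** *Fix $\alpha\in(0,1)$ and a graph $G$. If $G$ is a disjoint union of cliques, (3) holds for every $\Omega$ with graph $G$. Otherwise, the supremum of $\lim_n\mathrm{FWER}_n$ over such $\Omega$ equals $1$.*

*Proof.* The limit exists by Theorem 3, so the first statement follows from Theorem 2(a).

Otherwise, $G$ has two vertices at distance two. Label them $1$ and $3$, with common neighbor $2$. Let $\Omega^0$ be block diagonal, with the precision matrix (7) on these three vertices and the identity on the rest. Let $B$ be the adjacency matrix of the edges of $G$ other than $\{1,2\}$ and $\{2,3\}$. For small $t>0$, the matrix $\Omega^t=\Omega^0+tB$ is positive definite and has graph $G$, and $S$ and $s$ do not depend on $t$.

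Keep this $S$ and $s$, and define $T$, $b$ and $N$ from $\Sigma^t=(\Omega^t)^{-1}$, also at $t=0$. Then $b_{13}$ and $\tau^2=\operatorname{Var}N_{13}$ are continuous in $t$ at $0$.

To evaluate them at $t=0$, put $u=e_1-e_2$ and $v=e_3-e_2$. Then $\Sigma^0u=\varepsilon e_1$ and $\Sigma^0v=\varepsilon e_3$, so $u^\top\Sigma^0U\Sigma^0v=\varepsilon^2U_{13}=0$ for all $U\in\mathbb S_S$. By (9), this says that $T(M)_{13}=M_{12}+M_{23}-M_{22}$. Hence $b_{13}=-(2+\kappa)$ and $N_{13}=u^\top Hv$, and (5) gives $\tau=\varepsilon$.

For small $t>0$ we therefore have $b_{13}<-1$. Theorem 3 and (6) give

$$
\lim_n\mathrm{FWER}_n\ge\mathbb P(N_{13}-rb_{13}>r)\ge\Phi\!\left(\frac{\sqrt2\,z\,\Sigma^t_{22}\,(|b_{13}|-1)}{\tau}\right).
$$

As $t\downarrow0$, the right side tends to $\Phi(\sqrt2\,z(1+\kappa)/\varepsilon)$. Now let $\varepsilon\downarrow0$. ∎

## 3 Numerical illustration

The failure of (3) does not require unequal variances or strong correlations. Take $d=3$ and $\Sigma_{ij}=a^{|i-j|}$ with $0<a<1$, so that the only absent edge is again $\{1,3\}$. Put $\mu=2a+\kappa a^2$ and $\tau=1-a^2$.

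**Proposition 5 (Autoregressive chain).** *In this model,*

$$
\lim_{n\to\infty}\mathrm{FWER}_n=\Phi\!\left(-\frac{r(1-\mu)}{\tau}\right)+\Phi\!\left(-\frac{r(1+\mu)}{\tau}\right).\tag{10}
$$

*Assertion (3) holds for all $\alpha\in(0,1)$ if and only if $\sqrt2\,(1-\mu)\ge\tau$.*

*Proof.* For $u=e_1-ae_2$ and $v=e_3-ae_2$, we have $\Sigma u=\tau e_1$ and $\Sigma v=\tau e_3$. As in Corollary 4, $T(M)_{13}=aM_{12}+aM_{23}-a^2M_{22}$. Thus $b_{13}=-\mu$ and $N_{13}=u^\top Hv\sim\mathcal N(0,\tau^2)$, and Theorem 3 gives (10).

The six distinct entries of $H$ have variance at most $2$, with equality on the diagonal. Hence

$$
2\Phi(-r/\sqrt2)\le\alpha\le12\,\Phi(-r/\sqrt2).\tag{11}
$$

If $(1-\mu)/\tau\ge1/\sqrt2$, then (10) is at most $2\Phi(-r/\sqrt2)\le\alpha$. Otherwise, let $\alpha\downarrow0$, so that $r\to\infty$. The ratio of the first term of (10) to $\Phi(-r/\sqrt2)$ tends to infinity, so (10) eventually exceeds $\alpha$ by (11). ∎

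The criterion holds only up to $a\approx0.143$ when $\kappa=1$, and up to $a\approx0.155$ when $\kappa=0$. For this model, the irrepresentability condition of Ravikumar et al. (2011) is $2a+a^2<1$, which holds up to $a\approx0.414$. Adding that condition as a hypothesis therefore does not make (3) true.

At $\alpha=0.05$, (11) gives $2.77\le r\le3.74$. Minimizing the first term of (10) over this interval gives Table 1.

| | $a=0.3$ | $a=0.4$ | $a=0.5$ | $a=0.7$ |
|---|---|---|---|---|
| Diagonal penalized ($\kappa=1$) | 0.10 | 0.42 | 0.82 | 0.99 |
| Diagonal not penalized ($\kappa=0$) | 0.05 | 0.18 | 0.50 | 0.98 |

**Table 1.** Lower bounds on the limiting FWER at nominal level $0.05$, computed from (10) and rounded down.

## 4 Discussion

The RobSel level $\alpha$ bounds the probability that graphical lasso joins two independent groups of variables. It does not bound the probability of a false edge within a group. By Corollary 4, disjoint unions of cliques are the largest class of graphs on which the theorem of Tran et al. holds. For other graphs, Theorem 3 decides each pair $(\Omega,\alpha)$, and rule (8) restores control in all cases. The simulations of Tran et al. use a single precision matrix, so they do not conflict with these results.

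In practice, $\delta$ is estimated by the bootstrap. The proofs of Theorems 1 and 3 need only that $\sqrt n\,\delta\to r$ in probability, so they apply to any estimate with this property. For such an estimate, the event used in Theorem 2 has probability tending to $1-\alpha$, so both guarantees hold asymptotically.

## References

Banerjee, O., El Ghaoui, L., & d'Aspremont, A. (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *Journal of Machine Learning Research*, 9, 485–516.

Cai, T., Liu, W., & Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106, 594–607.

Cisneros-Velarde, P., Petersen, A., & Oh, S.-Y. (2020). Distributionally robust formulation and model selection for the graphical lasso. *AISTATS*, PMLR 108, 756–765.

Friedman, J., Hastie, T., & Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*, 9, 432–441.

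Heinävaara, O., Leppä-aho, J., Corander, J., & Honkela, A. (2016). On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation. arXiv:1603.02532.

Hejný, I., Wallin, J., Bogdan, M., & Kos, M. (2024). Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677.

Hejný, I., Wallin, J., & Bogdan, M. (2025). Asymptotic distribution of low-dimensional patterns induced by non-differentiable regularizers under general loss functions. arXiv:2506.12621.

Hejný, I., Bonaccolto, G., Kremer, P., Paterlini, S., Bogdan, M., & Wallin, J. (2026). Asymptotic theory for graphical SLOPE: Precision estimation and pattern convergence. arXiv:2604.12771.

Laszkiewicz, M., Fischer, A., & Lederer, J. (2020). Thresholded adaptive validation: Tuning the graphical lasso for graph recovery. arXiv:2005.00466.

Mazumder, R., & Hastie, T. (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. *Journal of Machine Learning Research*, 13, 781–794.

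Meinshausen, N. (2008). A note on the Lasso for Gaussian graphical model selection. *Statistics & Probability Letters*, 78, 880–884.

Meinshausen, N., & Bühlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. *Annals of Statistics*, 34, 1436–1462.

Ravikumar, P., Wainwright, M. J., Raskutti, G., & Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5, 935–980.

Tran, C., Cisneros-Velarde, P., Oh, S.-Y., & Petersen, A. (2022). Family-wise error rate control in Gaussian graphical model selection via Distributionally Robust Optimization. arXiv:2201.12441. All comments above refer to the arXiv text.

Witten, D. M., Friedman, J. H., & Simon, N. (2011). New insights and faster computations for the graphical lasso. *Journal of Computational and Graphical Statistics*, 20, 892–900.

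Yuan, M., & Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. *Biometrika*, 94, 19–35.
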